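# Standard Kolmogorov Superpositions Need Exponentially Many Terms to Have Hölder Outer Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kolmogorov's theorem represents every continuous function of $d$ variables with $2d+1$ univariate outer functions. Error bounds for the resulting networks require these outer functions to be regular. This paper shows that Hölder regularity is unattainable even for a polynomial target. In the standard form of the theorem, with any continuous nondecreasing inner functions, an explicit polynomial needs $2^{d/2-O(\log d)}$ Hölder outer functions, and some Lipschitz function needs $2^{d-1}$. Both bounds are proved for separated inner functions, a class to which the standard form reduces. Within this class we also construct a universal representation with $O(d^22^d)$ terms, so the optimal number is $2^{d+O(\log d)}$. The construction uses a code in which each variable contributes one digit.

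## I. Introduction

Kolmogorov's superposition theorem [1] is often invoked to explain the power of networks with two hidden layers. For $d\ge2$, it provides inner functions $\varphi_{pq}$ such that every continuous $f$ on $[0,1]^d$ equals
$$f(x)=\sum_{q=1}^{Q}g_q(\psi_q(x)),\qquad \psi_q(x)=\sum_{p=1}^d\varphi_{pq}(x_p),\tag{1}$$
with $Q=2d+1$ and continuous outer functions $g_q$. In the *standard form* of Lorentz and Sprecher [2], [3], $\varphi_{pq}=\lambda_p\varphi_q$ with $\lambda_p>0$. As in these works, all inner functions in this paper are continuous and nondecreasing.

The known outer functions can be very irregular even when $f$ is smooth. This was a main reason for Girosi and Poggio to call the theorem irrelevant to networks [4], and later error bounds [5], [6] simply assume that the outer functions are regular. The question remained whether better inner functions could give every smooth target Hölder outer functions, of any positive exponent. We show that in the standard form they cannot once $d\ge14$, even if they are chosen separately for each target.

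The starting point of our construction is the classifier of Min and Chung [7]. It converts each projection into a digit with a saturated staircase, adds the digits into a mixed-radix address, and reads the label from a univariate table. Its margins carry no data, whereas an exact representation must also be correct on the margins. We cancel the wrong values produced there with $O(d^22^d)$ terms (Sec. II). For the lower bounds, we use the slopes of the inner functions to address the *terms* of (1). Each variable can halve the list of candidates, so fewer than $2^{d-1}$ terms can be singled out one at a time, and their irregularities cannot cancel (Sec. III).

### A. Prior Work

Inner functions can be Lipschitz [8], but no universal family is continuously differentiable [9]. For continuous outer functions, $2d+1$ terms are optimal [10]. We know of no earlier lower bound that improves on $2d+1$ under a Hölder assumption on the outer functions.

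Lai and Shen [6] study the targets whose outer function in the standard form is Lipschitz or Hölder, and leave their characterization open. Our result shows that these classes miss a polynomial, whatever the inner functions are. Schmidt-Hieber [11] obtains a Hölder outer function with a single term and a monotone but discontinuous inner function, so continuity is essential to our bounds. Smooth approximate superpositions are constructed in [12].

We borrow several tools. Shifted grids and successive corrections come from [1]. The rescaling argument follows Simon [13], and the elimination of ridge functions is classical [14]. The rank bound for partial derivatives and Ben-Or's interpolation trick, of which (2) is a variant, appear in [15]. The point configuration in the Appendix resembles Scarf's primitive sets [16].

## II. Construction of Superpositions by Cancellation on Margins

A box is a product of nondegenerate compact intervals. We write $[a:b]$ for a range of integers and $\|\cdot\|$ for the supremum norm.

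**Definition II.1.** A family $\{\varphi_{pq}\}$ is *separated* on a box $\prod_pI_p$ if, for every $p$ and on every nondegenerate subinterval of $I_p$,

(i) no $\varphi_{pq}$ is constant;

(ii) for $q\ne q'$, no nontrivial linear combination of $\varphi_{pq}$ and $\varphi_{pq'}$ is constant.

While a coordinate crosses a margin, the address runs through the table entries of other cells. We provide several ways for these entries to cancel. When $r$ coordinates lie in margins, $r+1$ cancellations are available, and each coordinate disturbs at most one.

**Theorem II.1.** *For $d\ge2$, there is a separated family on $[0,1]^d$ with $Q\le2d(d+1)2^d$ such that every Lipschitz $f$ has a representation (1) with $g_q\in C^\beta$, where $\beta=1/(64(d+2)^2)$.*

*Proof:* Constants $C$ depend only on $d$. Fix a prime $N$ with $d<N\le2d$. Fix disjoint nondegenerate intervals $[b_\kappa,b'_\kappa]\subset(0,1)$, $\kappa\in[0:d]$, and a continuous, piecewise linear, 1-periodic function $s$ that equals $\kappa$ on $[b_\kappa,b'_\kappa]$. Taking the $d$-th difference of a polynomial in $\kappa$ gives, for all $K$ and $x$,
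$$\sum_{\kappa=0}^d\gamma_\kappa\prod_{p=1}^d\big(s(Kx_p)-\kappa\big)=1,\qquad\gamma_\kappa=\frac{(-1)^\kappa}{d!}\binom d\kappa.\tag{2}$$

There is one group of terms for each $\kappa$. In each variable $p$, a group has $2d+1$ nondecreasing *basic functions*, namely $\theta_p$ and $a^\pm_{pi}$ for $i\in[1:d]$. With $\Theta=\sum_p\theta_p(x_p)$ and $A_i^\pm=\sum_pa^\pm_{pi}(x_p)$, its output is
$$T_\kappa g=\sum_{j=0}^{N-1}\ \sum_{\varepsilon\in\{\pm\}^d}\varepsilon_1\cdots\varepsilon_d\;g\Big(\sum_{i=1}^dA_i^{\varepsilon_i}+j\Theta\Big).\tag{3}$$
Altogether there are $(d+1)N2^d$ terms of the form (1). We build the basic functions in stages.

*One stage.* Suppose the current basic functions are $\Lambda$-Lipschitz with $\Lambda\ge1$, and let $K\ge2$ be an integer. For group $\kappa$, define *cell* $m$ by $Kx_p\in[m-1+b'_\kappa,m+b_\kappa]$ and *margin* $m$ by $Kx_p\in(m+b_\kappa,m+b'_\kappa)$. Cells $0,\dots,K$ and the margins between them cover $[0,1]$.

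The function $s-\kappa$ vanishes at both ends of $[b'_\kappa-1,b_\kappa]$. Write it there as $h^+-h^-$, where both $h^\pm$ are Lipschitz and increase from $0$ to a constant $V=V(d)$. Put
$$P=K^{-2},\qquad w=\frac{P}{N(dV+2)(K+1)^d},\qquad R_p=w(dV+2)(K+1)^{p-1}.$$
On cell $m$, replace each basic function $u$ by the constant $P\lfloor u(m/K)/P\rfloor+2Pm$. To $a^\pm_{pp}$, also add
$$R_pm+w\,h^\pm(Kx_p-m)\in[0,P/N].$$
Divide each margin into $d+2$ equal steps, on which the functions move linearly and one at a time:

- In step $0$, $\theta_p$ rises by $P/N$.
- In the two halves of step $i\in[1:d]$, first $a^+_{pi}$ and then $a^-_{pi}$ moves to its value at the start of the next cell.
- In step $d+1$, $\theta_p$ moves to its value on the next cell.

Every move in steps $1,\dots,d+1$ is a rise of between $P$ and $\Lambda/K+4P$. Thus the new functions are nondecreasing, $C\Lambda$-Lipschitz, and within $C\Lambda/K$ of the old ones.

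*The table.* Let $\chi$ be a Lipschitz function that vanishes outside $(-1,dV+1)$ and equals $t^d/(N\,d!)$ on $[0,dV]$. Given numbers $c_{\mathbf m}$, $\mathbf m\in[0:K]^d$, set
$$g_0(t)=\sum_{\mathbf m}\sum_{z\in\mathbb Z}c_{\mathbf m}\,\chi\Big(\frac{t-\sum_pR_pm_p-zP}{w}\Big),\qquad g(t)=g_0(t)-g_0(t-P/N).$$
The addresses $\sum_pR_pm_p$ are distinct multiples of $w(dV+2)$ in $[0,P/N)$, so no two bumps in $g$ overlap. Hence
$$\|g\|\le C\max|c_{\mathbf m}|,\qquad\operatorname{Lip}(g)\le CK^{d+2}\max|c_{\mathbf m}|.\tag{4}$$
Moreover, $g$ is $P$-periodic and $\sum_{j=0}^{N-1}g(t+jP/N)=0$. If $x_p$ lies in cell or margin $m_p$ for each $p$, we claim that the new basic functions give
$$T_\kappa g(x)=c_{\mathbf m}\prod_p\big(s(Kx_p)-\kappa\big).\tag{5}$$

Let $S$ be the set of $p$ with $x_p$ in a margin. If $S$ is empty, the arguments in (3) equal $\sum_pR_pm_p+w\sum_ph^{\varepsilon_p}(Kx_p-m_p)$ modulo $P$. A $d$-fold difference of $t^d/d!$ is the product of its steps, which proves (5).

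If $S$ is nonempty, the right side of (5) is zero. Assign each $x_p$, $p\in S$, to one step containing it. There are two cases.

(i) All these steps are in $[1:d]$. Then $\Theta\equiv|S|P/N$ modulo $P$. Since $N$ is prime and $1\le|S|<N$, the sum over $j$ in (3) vanishes.

(ii) At most $|S|-1$ of these steps are in $[1:d]$. Then there is an $i\in S$ such that no coordinate is in step $i$. Now $a^+_{pi}-a^-_{pi}\in P\mathbb Z$, unless $x_p$ is in step $i$, or $p=i$ and $x_p$ is in a cell. Therefore $A_i^+-A_i^-\in P\mathbb Z$, and the sum over $\varepsilon_i$ vanishes.

*The limit.* Start with zero functions, and perform stage $l\ge1$ with $K=K_l$, where $K_{l+1}=K_l^{8(d+2)}$ and $K_1=K_1(d)$ is large. The stage-$l$ functions are $C^l$-Lipschitz and within $C^l/K_l$ of their predecessors. They converge to continuous nondecreasing functions, which lie within $K_{l+1}^{-1/2}$ of stage $l$ for every $l\ge0$. Consequently, each limit varies by at most $3K_l^{-1/2}$ on an interval of length $1/K_l$.

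Suppose a nontrivial combination of the limit functions of variable $p$, taken from all groups, is constant on an interval. Normalize a coefficient of largest modulus to $1$, and let $u$ be its function. For large $l$, the interval contains a stage-$l$ margin of the group of $u$. On part of this margin, the stage-$l$ version of $u$ rises by at least $K_l^{-2}$ while the rest of its group is constant. The other groups stay inside cells and vary by $O(K_l^{-d-2})$. Passing to the limits changes these increments by $O(K_{l+1}^{-1/2})$, a contradiction. The inner functions in (3) are combinations of basic functions with nonzero, pairwise nonproportional coefficient vectors. They are therefore separated.

*The outer functions.* From now on, $T_\kappa$ uses the limit functions. Normalize $\|f\|\le1$ and $\operatorname{Lip}(f)\le1$, and put $e_0=f$. Let $g_{\kappa,l}$ be the stage-$l$ table with $c_{\mathbf m}=\gamma_\kappa e_{l-1}(\mathbf m/K_l)$, and put $e_l=e_{l-1}-\sum_\kappa T_\kappa g_{\kappa,l}$. By (2), (4) and (5),
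$$\|e_l\|\le C\sup_{\|x-x'\|\le1/K_l}|e_{l-1}(x)-e_{l-1}(x')|+CK_l^{d+2}K_{l+1}^{-1/2}\|e_{l-1}\|.$$
If all earlier residuals have norm at most $1$, the supremum is at most
$$CK_l^{-1}+CK_l^{-1/2}\sum_{i<l}K_i^{d+2}\le CK_l^{-3/8}.$$
For large $K_1$, induction gives $\|e_l\|\le K_l^{-1/4}$. Interpolating between the two bounds in (4) then yields
$$\|g_{\kappa,l+1}\|_{C^\beta}\le CK_l^{-1/4}K_{l+1}^{\beta(d+2)}=CK_l^{-1/8}.$$
So $g_\kappa=\sum_lg_{\kappa,l}$ belongs to $C^\beta$, and $f=\sum_\kappa T_\kappa g_\kappa$. ∎

## III. Lower Bounds through Addressing of Terms

We now show that the factor $2^d$ is necessary. The digits of a term will be the slopes of its inner functions in the first $d-1$ variables. The last variable selects the point at which its outer function is examined. Fix an integer $k\ge1$.

**Definition III.1.** Let $y=(y_1,\dots,y_{d-1})$ be such that every $\varphi_{pj}$, $p<d$, is differentiable at $y_p$, and put $v_j=(\varphi'_{pj}(y_p))_{p<d}$. The point $y$ *addresses* $q$ within $S\subset[1:Q]$ if

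(i) the first $k$ entries of $v_q$ are positive;

(ii) no $v_j$ with $j\in S\setminus\{q\}$ is a nonzero multiple of $v_q$.

**Lemma III.1.** *Let a family of Lipschitz inner functions be separated on a box $B$, with $Q<2^{d-k}$. After renumbering the terms, there are compact intervals $U_q$ and a point $x^0\in\operatorname{int}B$ with $\psi_q(x^0)\in\operatorname{int}U_q$ for all $q$, such that the following holds. For every $q$ and $u\in U_q$, there are a point $y$ and a compact interval $J$ with $\{y\}\times J\subset\operatorname{int}B$ for which*

*(i) $y$ addresses $q$ within $[q:Q]$;*

*(ii) $u\in\operatorname{int}\psi_q(\{y\}\times J)$, and $\psi_j(\{y\}\times J)\subset\operatorname{int}U_j$ for all $j\ne q$.*

*Proof sketch:* Each of the variables $k+1,\dots,d-1$ splits the remaining terms by slope, and we keep a smallest class. The intervals are chosen so that each $\psi_q$ reaches its endpoints while the other terms stay away from theirs. The Appendix gives the complete proof.

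Let $\Delta_h^k$ denote the $k$-th forward difference with step $h$. We use the following consequence of Whitney's theorem and Marchaud's inequalities [17, Chs. 2 and 6].

**(W)** *Let $G$ be continuous on a compact interval $I$, and let $0<\sigma<k$ be a noninteger. Suppose $|\Delta_h^kG|\le Ah^\sigma$ whenever all nodes lie in $I$. Then $\|G-L\|_{C^\sigma(I)}\le CA$ for some polynomial $L$ of degree less than $k$. The constant depends only on $k$, $\sigma$, and upper and lower bounds for $|I|$.*

**Theorem III.2.** *Let $f\in C^k(B)$, or let $k=1$ and $f$ be Lipschitz. Suppose (1) holds on $B$ with a separated family, Hölder outer functions, and $Q<2^{d-k}$. Then there is a box $B'\subset B$ such that $g_q\in C^{k-1/4}(\psi_q(B'))$ for every $q$.*

*Proof:* Use $x_p+\sum_q\varphi_{pq}(x_p)$ as a new $p$-th coordinate. The old coordinate and all inner functions become 1-Lipschitz, and the family stays separated. The only property of $f$ we need also survives: its mixed difference in the first $k$ variables, with steps $O(r)$, is $O(r^k)$. Apply Lemma III.1.

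Let $\sigma=k-1/4$, and let $\beta\in(0,3/4)$ be a common Hölder exponent of the $g_q$. For $\delta>0$, define
$$W_\delta(r)=r^\beta(r+\delta)^{\sigma-\beta},\qquad M_j(\delta)=\sup_{r>0,\ [u,u+kr]\subset U_j}\frac{|\Delta_r^kg_j(u)|}{W_\delta(r)}.$$
These numbers are finite by the Hölder assumption. If they stay bounded as $\delta\to0$, then (W) gives $g_j\in C^\sigma(U_j)$, and a small box around $x^0$ proves the theorem.

Suppose instead that $M^{(\nu)}=\max_jM_j(\delta_\nu)\to\infty$ along a sequence $\delta_\nu\to0$. Passing to a subsequence, assume that every ratio $M_j(\delta_\nu)/M^{(\nu)}$ converges. Let $q$ be the smallest index with a positive limit. There are $c>0$ and intervals $[u_\nu,u_\nu+kr_\nu]\subset U_q$ with
$$|\Delta^k_{r_\nu}g_q(u_\nu)|\ge c\,a_\nu,\qquad a_\nu:=M^{(\nu)}W_{\delta_\nu}(r_\nu)\ge M^{(\nu)}r_\nu^\sigma.\tag{6}$$
Since $g_q$ is bounded, $r_\nu\to0$. We may assume $u_\nu\to u\in U_q$. Take $y$ and $J$ for $(q,u)$ from the lemma. For large $\nu$, choose $x^\nu\in\{y\}\times J$ with $\psi_q(x^\nu)=u_\nu$.

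*Rescaling.* On $D_{\nu,j}=(U_j-\psi_j(x^\nu))/r_\nu$, put
$$G_{\nu,j}(t)=\frac{g_j(\psi_j(x^\nu)+r_\nu t)-L_{\nu,j}(t)}{a_\nu},$$
where the polynomial $L_{\nu,j}$ has degree less than $k$ and makes $G_{\nu,j}$ vanish at $0,\dots,k-1$. For $j\ne q$, the domains exhaust $\mathbb R$. The domains $D_{\nu,q}$ contain $[0,k]$, and their lengths tend to infinity. Along a subsequence, their endpoints tend to those of an unbounded open interval $D\supset(0,k)$.

The definition of $W_\delta$ gives
$$|\Delta_h^kG_{\nu,j}|\le\frac{M_j(\delta_\nu)}{M^{(\nu)}}\max(h^\beta,h^\sigma).$$
Apply (W) with exponent $\beta$, and use the $k$ zeros to bound the polynomial. For $R\ge k$, the $C^\beta$ norm of $G_{\nu,j}$ on $D_{\nu,j}\cap[-R,R]$ is then at most $C_RM_j(\delta_\nu)/M^{(\nu)}$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to limits $G_j$, defined on $\mathbb R$ for $j\ne q$ and on $D\cup[0,k]$ for $j=q$. They satisfy
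$$G_j=0\ \ (j<q),\qquad|\Delta_1^kG_q(0)|\ge c,\qquad|\Delta_h^kG_q|\le h^\sigma\ \ (h\ge1).\tag{7}$$

*The limiting identity.* For $z\in\mathbb R^{d-1}$, write
$$\psi_j\big(x^\nu+r_\nu(z,0)\big)=\psi_j(x^\nu)+r_\nu\tau_{\nu,j}(z).$$
Since $y$ is fixed, $\tau_{\nu,j}(z)\to v_j\cdot z$. For $h>0$, let $\mathcal D_h$ be the mixed difference in $z_1,\dots,z_k$ whose step in $z_p$ is $h/\varphi'_{pq}(y_p)$.

Each $\tau_{\nu,j}$ is a sum of univariate functions. Hence $L_{\nu,j}(\tau_{\nu,j}(z))$ is a sum of functions of fewer than $k$ variables, and $\mathcal D_h$ annihilates it exactly. Apply $\mathcal D_h$ to (1) and divide by $a_\nu$. The left side is $O(r_\nu^k/a_\nu)$, which tends to zero by (6). Therefore
$$\sum_{j\ge q}\mathcal D_h\big[G_j(v_j\cdot z)\big]=0\tag{8}$$
whenever all arguments of $G_q$ lie in $D$.

Since $y$ addresses $q$, each $j>q$ has a vector $\xi_j$ with $v_j\cdot\xi_j=0$ and $v_q\cdot\xi_j=1$. Taking differences of (8) along all the vectors $h\xi_j$ removes every term but one and leaves
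$$\Delta_h^{k+Q-q}G_q=0\quad\text{on }D.$$
By (W) with $A=0$, the function $G_q$ is a polynomial on $D$, and by continuity also on $D\cup[0,k]$. Its degree is at least $k$ by (7). Its $k$-th differences with one end node fixed thus grow at least like $h^k$ on the unbounded interval $D$. This contradicts the last bound in (7), since $\sigma<k$. ∎

With few terms, the outer functions are therefore too smooth to represent a general target.

**Theorem III.3.** *Consider representations (1) on $[0,1]^d$ with Hölder outer functions, in which the inner family is separated or of standard form and may depend on $f$.*

*(i) Let $d\ge4$, $n=\lfloor d/2\rfloor$ and $\ell=\lfloor n/2\rfloor$. Every such representation of*
$$f_d(x)=(x_1x_{n+1}+\cdots+x_nx_{2n})^\ell$$
*has $Q\ge\binom n\ell\ge2^n/(n+1)$.*

*(ii) For every $d\ge2$, there is a Lipschitz function for which every such representation has $Q\ge2^{d-1}$.*

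*Proof:* We first reduce the standard form to a separated family. Go through the $\varphi_q$, passing to a subinterval on which $\varphi_q$ is constant whenever one exists. Then go through the pairs, passing to a subinterval on which a nontrivial combination is constant whenever one exists. Let $I$ be the final interval. On $I^d$, terms with affinely dependent $\varphi_q$ have affinely dependent $\psi_q$ and merge into one term with a Hölder outer function. Constant terms are absorbed into another term, which exists because our targets are nonconstant on every box. It thus suffices to treat separated families on an arbitrary box.

(i) Suppose $Q<\binom n\ell$, and put $k=2\ell+1$. Then $Q<2^{n-1}\le2^{d-k}$. By Theorem III.2, all outer functions are $C^{2\ell}$ on the images of a smaller box. Choose an interior point $x$ of that box at which all inner functions are differentiable in the original coordinates. This is possible because they are monotone.

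For a set $S$ of $2\ell$ variables, the mixed difference of $g_q\circ\psi_q$ over $S$ is the product of the increments of the $\varphi_{pq}$, $p\in S$, times an average of $g_q^{(2\ell)}$. Dividing by the steps and letting them tend to zero gives
$$\partial_Sf_d(x)=\sum_{q=1}^Qg_q^{(2\ell)}(\psi_q(x))\prod_{p\in S}\varphi'_{pq}(x_p).$$
Take $S=E\cup(n+F)$, where $E$ and $F$ range over the $\ell$-element subsets of $[1:n]$. As a matrix indexed by $(E,F)$, the right side has rank at most $Q$. The left side is $\ell!$ times the identity matrix of size $\binom n\ell$, a contradiction.

(ii) Let $X$ be the complete metric space of 1-Lipschitz functions bounded by $1$, with the supremum distance. For a rational cube $B$ and a positive integer $A$, let $X_{B,A}$ consist of those $f\in X$ that have the form (1) on $B$ with
$$Q\le A,\qquad\|\varphi_{pq}\|\le A,\qquad\|g_q\|_{C^{3/4}(\mathbb R)}\le A.$$
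We show that $X_{B,A}$ is nowhere dense.

Split $B$ into $K^d$ equal cubes and consider the grid of their centers. For some $\eta>0$ and all large $K$, a given ball of $X$ contains $2^{K^d}$ functions at pairwise distance $2\eta/K$ on this grid. To obtain them, multiply the center of the ball by a constant slightly below $1$ and add a tent of height $\pm\eta/K$ in each cube.

For $f\in X_{B,A}$, round the $O(K)$ grid values of the inner functions to a lattice of spacing $cK^{-4/3}$. Record each outer function to accuracy $c/K$ at the $O(K^{4/3})$ relevant lattice points. For small $c=c(\eta,A,d)$, these data determine $f$ on the grid within $\eta/(4K)$. There are only $\exp(O(K^{4/3}\log K))<2^{K^d}$ possible records. Hence $X_{B,A}$ is not dense in the ball.

By Baire's theorem, some $f\in X$ lies in no $X_{B,A}$. In particular, it is nonconstant on every box. If it had a representation with $Q<2^{d-1}$, Theorem III.2 with $k=1$ would place it in some $X_{B,A}$, after extending the outer functions by constants. ∎

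**Corollary III.3.1.** *In the standard form with $2d+1$ terms, no choice of inner functions gives Hölder outer functions to all Lipschitz targets when $d\ge5$, or to the polynomial $f_d$ when $d\ge14$.*

Indeed, $2d+1<2^{d-1}$ for $d\ge5$, and $4n+3<\binom n{\lfloor n/2\rfloor}$ for $n\ge7$. For example, $f_{40}$ has a standard representation with 81 continuous outer functions but needs at least 184,756 Hölder ones. Theorems II.1 and III.3 together give the optimal order.

**Corollary III.3.2.** *For $d\ge2$, let $Q_d$ be the least number of terms that suffices to represent every Lipschitz function with a separated family and Hölder outer functions. Whether or not the family may depend on the target,*
$$2^{d-1}\le Q_d\le2d(d+1)\,2^d.$$

## IV. Conclusion

For separated inner functions, requiring Hölder outer functions raises the number of terms in a Kolmogorov superposition to $2^{d+O(\log d)}$. The lower bound applies to every superposition of standard form, and an exponential bound holds for an explicit polynomial.

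Some cases remain open. The family in Sec. II is not of standard form, so for that form we prove only lower bounds. These bounds do not cover nonmonotone inner functions, or general families in which two terms have proportional inner functions in some variables without merging. They also do not exclude $2d+1$ terms for $d\le4$.

## Appendix: Proof of Lemma III.1

All inner functions are strictly increasing by Definition II.1. A nonconstant Lipschitz function has nonzero derivative on a set of positive measure, so each point below can be chosen where all inner functions of that variable are differentiable.

*Addressing one term.* Fix a nonempty $S\subset[1:Q]$ and any sub-box. Choose $y_1$ such that some term of $S$ has positive slope there. The candidates are the terms $j\in S$ with $c_j:=\varphi'_{1j}(y_1)>0$.

For $p=k+1,\dots,d-1$, proceed as follows. If two candidates $i,j$ remain, then $\varphi_{pi}/c_i-\varphi_{pj}/c_j$ is nonconstant. Choose $y_p$ where its derivative is nonzero. Partition the candidates $j$ by the value of $\varphi'_{pj}(y_p)/c_j$, and keep a smallest class. This at least halves their number. If only one candidate remains, choose $y_p$ arbitrarily.

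Since $Q<2\cdot2^{d-1-k}$, exactly one candidate $q$ survives. Choose $y_2,\dots,y_k$ where its slopes are positive. Every other term of $S$ has either zero slope in the first variable or a different slope ratio in some variable. Thus $y$ addresses $q$ within $S$.

*Ordering the terms.* We have shown that the points addressing some member of $S$ are dense. A finite union of nowhere dense sets is nowhere dense, so the points addressing one particular member are dense in a smaller box. Start with $S=[1:Q]$, number this member $1$, remove it, and repeat inside the smaller box. We obtain a box $B_0\subset B$ such that, for every $q$, the points addressing $q$ within $[q:Q]$ are dense in the projection of $B_0$ to the first $d-1$ coordinates.

*Choosing the intervals.* For $i\ne j$, every open sub-box contains points $x',x''$ with
$$\psi_i(x')>\psi_i(x''),\qquad\psi_j(x')<\psi_j(x'').\tag{9}$$
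To see this, choose $x_1$ with $\varphi'_{1i}(x_1)>0$. Then choose $x_2$ where the nonconstant function $\varphi'_{1i}(x_1)\varphi_{2j}-\varphi'_{1j}(x_1)\varphi_{2i}$ has nonzero derivative. The gradients of $\psi_i$ and $\psi_j$ in these two variables are linearly independent, so a small displacement increases one function and decreases the other.

It follows that every open sub-box contains points $z^1,\dots,z^Q$ with
$$\psi_q(z^q)>\psi_q(z^i)\qquad(i\ne q).\tag{10}$$
Suppose such points have been found for the first $j-1$ terms. Let $z^i$ maximize $\psi_j$ among them. Increasing a coordinate of $z^i$ slightly makes it the unique maximizer and preserves (10). Take $x',x''$ as in (9) sufficiently close to $z^i$, replace $z^i$ by $x'$, and set $z^j=x''$. This completes the induction. The same argument gives points $\tilde z^q$ that satisfy (10) with the inequality reversed.

Let $x^0$ be the center of $B_0$. Choose the $z^q$ in $\operatorname{int}B_0$ strictly above $x^0$ in every coordinate, and the $\tilde z^q$ strictly below. Put
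$$U_q=[\psi_q(\tilde z^q),\psi_q(z^q)].$$
Then $\psi_q(x^0)\in\operatorname{int}U_q$. Along the polygonal path from $\tilde z^q$ through $x^0$ to $z^q$, the function $\psi_q$ takes every value in $U_q$. For $j\ne q$, monotonicity keeps $\psi_j$ in $[\psi_j(\tilde z^q),\psi_j(z^q)]$, which lies in $\operatorname{int}U_j$ by (10) and its reverse.

Given $u\in U_q$, take $x^*$ on this path with $\psi_q(x^*)=u$. Since $\varphi_{dq}$ is strictly increasing, condition (ii) holds for $y=(x_1^*,\dots,x_{d-1}^*)$ and a short interval $J$ centered at $x_d^*$. It persists under small changes of $y$, and by density one such change also achieves (i). ∎
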